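# An Exact Criterion for Hidden Convexity under Separable Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimization problem with $C^2$ data on a box is called hidden convex here if a separable bi-Lipschitz change of variables makes its objective and constraint functions convex. Li, Wu, Lee, Yang and Zhang gave a sufficient condition for this property that does not involve the transformation. We replace it by a necessary and sufficient condition, which also determines the least distortion of a convexifying transformation. For quadratic problems with diagonal Hessians we obtain an exact finite test on the coefficients. For general quadratic problems no such test exists: hidden convexity is undecidable for some fixed numbers of variables and constraints, whether the separable transformations are required to be $C^2$, bi-Lipschitz or merely continuous.

**Key words:** Convexification, Duality, Global optimization, Hidden convexity, Quadratic programming, Undecidability

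## 1. Introduction

The subject of this paper is the problem

$$\begin{aligned}\min\ & g_0(x)\\ \text{s.t. } & g_k(x)\le b_k,\quad k=1,\dots,m,\\ & x\in X=X_1\times\dots\times X_n,\end{aligned}\tag{1}$$

where $X_i=[l_i,u_i]$, $l_i<u_i$, and each $g_k$ is $C^2$ near $X$. If a monotone substitution $x_i=t_i(y_i)$ makes every $g_k$ convex, then every local minimizer of (1) is global. We ask exactly when such a substitution exists.

Convexification by domain and range transformations is surveyed in [7, 14]. Exact criteria are known for range transformations of a single function [11]. Ben-Tal and Teboulle [2] used a square-root substitution for certain quadratic problems, and sufficient conditions of that type are extended in [4]. Nonseparable changes of variables for a single Polyak–Łojasiewicz function are constructed in [3].

The closest work is that of Li, Wu, Lee, Yang and Zhang [8]. Suppose that $\nabla^2g_k\succeq\lambda_kI$ and $\zeta_i^k\le\partial_ig_k\le\eta_i^k$ on $X$. Their main result, Theorem 3.3, gives hidden convexity under inequalities which amount to the existence of numbers $p_i$ with

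$$\lambda_k+\min\{p_i\zeta_i^k,\ p_i\eta_i^k\}\ge0\quad\text{for all } i,k.\tag{2}$$

This fails whenever a nonconvex $g_k$ is not monotone in some variable. Wu, Li, Zhang and Yang [13] derived further transformation-independent conditions, which are again sufficient conditions.

On the computational side, the algorithms of [6] assume that a convexifying transformation exists, and their guarantees depend on its Lipschitz modulus. Recognizing convexity is NP-hard for cubic polynomials on a box [1], and also for signomials after the prescribed substitution $x=e^y$ [15].

Our aim is to close the gap between sufficiency and necessity. Theorem 3.1 characterizes the problems (1) that are convexified by a separable bi-Lipschitz transformation, and gives the least possible distortion. Like the condition of [8], it involves only the gradients and Hessians of the data, but it consists of infinitely many inequalities. Theorem 4.2 shows that no finite test can replace it, even for quadratic data, whose ordinary convexity is easy to check. To our knowledge, neither result was known.

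Section 2 determines when a possibly nonsmooth transformation convexifies a function. Section 3 proves the exact criterion, a version for strong convexity that allows range transformations, and an explicit test. Section 4 treats quadratic problems. Section 5 lists what remains open.

## 2. Convexification by a Separable Transformation

DEFINITION. A *separable transformation* is a map $t(y)=(t_1(y_1),\dots,t_n(y_n))$, where $t_i$ is an increasing homeomorphism of a compact interval $Y_i$ onto $X_i$. Its *distortion* is

$$\kappa(t)=\max_i\ \operatorname{Lip}(t_i)\operatorname{Lip}(t_i^{-1}).$$

It is *regular* if $\kappa(t)<\infty$, and *smooth* if each $t_i$ is $C^2$ with $t_i'>0$ on $Y_i$.

Decreasing components give nothing new, since $y_i$ can be replaced by $-y_i$. The transformations in Theorems 2.1, 3.2 and 3.3 of [8] are smooth in this sense. Write $Y=\prod_iY_i$.

Up to translations of $Y$, regular transformations correspond to functions $v_i\in L^\infty(X_i)$ through

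$$t_i^{-1}(s)=\int_{l_i}^s e^{-v_i},\qquad \ln\kappa(t)=\max_i\,(\operatorname{ess\,sup}v_i-\operatorname{ess\,inf}v_i).\tag{3}$$

For functions $q_i:X_i\to\mathbb R$, put

$$M_g(x;q)=\nabla^2g(x)+\operatorname{diag}\big(q_i(x_i)\,\partial_ig(x)\big).$$

Smooth transformations correspond to arbitrary continuous $q_i=v_i'$. For them the chain rule gives, as in [8],

$$\nabla^2(g\circ t)(y)=A\,M_g(x;q)\,A,\qquad x=t(y),\quad A=\operatorname{diag}(e^{v_i(x_i)}).\tag{4}$$

We extend this test to regular transformations. For $f\in C^1$ and $w\in L^\infty$, let $f\partial_iw$ denote the distribution $\partial_i(fw)-w\partial_if$. Then $M_g(\cdot\,;v')$ is a matrix distribution on $\operatorname{int}X$. It is *positive semidefinite* if it is nonnegative on all smooth compactly supported fields of positive semidefinite matrices.

A superscript $\varepsilon$ denotes convolution with a nonnegative product mollifier. Friedrichs' commutator lemma [5, Lemma II.1] states that, for such $f$ and $w$,

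$$f\,\partial_i(w^\varepsilon)-(f\partial_iw)^\varepsilon\to0\quad\text{in }L^1_{\rm loc}.\tag{5}$$

THEOREM 2.1. *Let $g$ be $C^2$ near $X$, and let $t$ be the regular transformation (3). Then $g\circ t$ is convex on $Y$ if and only if $M_g(\cdot\,;v')$ is positive semidefinite.*

*Proof.* Suppose that $M_g(\cdot\,;v')\succeq0$. Extend $v_i$ by zero, and let $t_\varepsilon$ be the smooth transformation defined by $v^\varepsilon$. These transformations are uniformly bi-Lipschitz and converge to $t$ locally uniformly on $\operatorname{int}Y$. By (5),

$$M_g(\cdot\,;(v^\varepsilon)')=\big(M_g(\cdot\,;v')\big)^\varepsilon+R_\varepsilon,\qquad R_\varepsilon\to0\ \text{ in }L^1_{\rm loc}.$$

The first term on the right is positive semidefinite. Hence (4) gives $\nabla^2(g\circ t_\varepsilon)\succeq-C\|R_\varepsilon\circ t_\varepsilon\|I$ with $C$ independent of $\varepsilon$, and this lower bound tends to zero in $L^1_{\rm loc}$. So the continuous function $g\circ t$ has a positive semidefinite distributional Hessian and is convex.

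Conversely, let $G=g\circ t$ be convex. Its distributional Hessian is a matrix measure whose absolutely continuous density $B$ and singular part are both positive semidefinite. Define a locally integrable matrix $a(x)\succeq0$ by $B_{ij}=(e^{v_i+v_j}a_{ij})\circ t$. For $j\ne i$, the function $\partial_iG=(e^{v_i}\partial_ig)\circ t$ is Lipschitz in $y_j$. Differentiating it gives $a_{ij}=\partial_{ij}g$.

Now fix $i$, and put $f=\partial_ig$ and $w=e^{v_i}$. The inequality $\partial_{ii}G\ge B_{ii}$ says that $\partial_iG-\int B_{ii}\,dy_i$ is essentially nondecreasing on almost every line parallel to the $i$th axis. Substituting $dy_i=e^{-v_i}dx_i$ yields $\partial_i(fw)\ge a_{ii}w$. Mollifying and using (5), we get

$$f\,\partial_i(w^\varepsilon)\ge\big((a_{ii}-\partial_{ii}g)w\big)^\varepsilon+o(1),$$

where $o(1)$ refers to $L^1_{\rm loc}$. Divide by $w^\varepsilon$, which is bounded away from zero. Since $\ln w^\varepsilon\to v_i$ in $L^1_{\rm loc}$, the limit is $fv_i'\ge a_{ii}-\partial_{ii}g$. Thus $M_g(\cdot\,;v')-a$ is diagonal with nonnegative entries, and $M_g(\cdot\,;v')\succeq0$. □

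## 3. Existence of an Equivalent Convex Programming Problem

DEFINITION. A separable transformation $t$ *convexifies* (1) if all $g_k\circ t$ are convex on $Y$. Problem (1) is *hidden convex* if some regular transformation convexifies it. It is *hidden strongly convex* if, for some smooth $t$, all $g_k\circ t$ have positive definite Hessians on $Y$.

Let $\kappa^*$ be the infimum of $\kappa(t)$ over the convexifying transformations, with $\inf\emptyset=+\infty$.

A *test field* is a tuple $W=(W_0,\dots,W_m)$ of smooth fields of positive semidefinite $n\times n$ matrices, compactly supported in $\operatorname{int}X$. Its total curvature and its flux through the slice $x_i=s$ are

$$E(W)=\sum_{k=0}^m\int_X\langle\nabla^2g_k,W_k\rangle\,dx,\qquad F_i(s)=\sum_{k=0}^m\int_{\{x\in X:\,x_i=s\}}(W_k)_{ii}\,\partial_ig_k\prod_{j\ne i}dx_j .$$

Each $F_i$ is $C^1$ with compact support. Put $V(W)=\sum_i\int|F_i'|$.

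THEOREM 3.1. *Let $K\ge0$. Problem (1) is convexified by a separable transformation of distortion at most $e^K$ if and only if*

$$E(W)+\tfrac K2\,V(W)\ge0\quad\text{for every test field }W.\tag{6}$$

*Consequently, (1) is hidden convex if and only if (6) holds for some $K$, and*

$$\ln\kappa^*=\sup_{W:\ E(W)<0}\frac{-2E(W)}{V(W)}.\tag{7}$$

*Here an empty supremum is $0$ and a zero denominator gives $+\infty$. If $\kappa^*$ is finite, it is attained.*

*Proof.* Adding a constant to $v_i$ only rescales $y_i$. By (3), it therefore suffices to consider the weak* compact convex set

$$\mathcal V=\{v:\ \|v_i\|_\infty\le K/2,\ i=1,\dots,n\}.$$

The definition of $M_g(\cdot\,;v')$ and Fubini's theorem give

$$\Phi(v,W):=\sum_k\langle M_{g_k}(\cdot\,;v'),W_k\rangle=E(W)-\sum_i\int v_iF_i'.$$

By Theorem 2.1, $v$ defines a convexifying transformation if and only if $\Phi(v,W)\ge0$ for all $W$. Moreover, $\max_{v\in\mathcal V}\Phi(v,W)$ is the left side of (6). This proves necessity.

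Assume (6). The sets $\{v\in\mathcal V:\Phi(v,W)\ge0\}$ are weak* closed. If they had no common point, then finitely many of them, given by $W^1,\dots,W^r$, would have none. The compact convex set

$$\{(\Phi(v,W^1),\dots,\Phi(v,W^r)):\ v\in\mathcal V\}$$

would then miss $\mathbb R^r_+$. Strict separation gives $\mu_j\ge0$ with $\Phi(v,\sum_j\mu_jW^j)<0$ for all $v\in\mathcal V$. This contradicts (6) for the test field $\sum_j\mu_jW^j$.

Finally, (6) holds exactly when $K$ is at least the right side of (7). This gives the formula and its attainment. □

*Remark 3.1.* Condition (2) is the special case of constant $q$. It gives $M_{g_k}(x;p)\succeq0$, and hence $E(W)\ge-\sum_ip_i\int F_i$. Since $|\int F_i|\le\frac12(u_i-l_i)\int|F_i'|$, condition (6) holds with $K=\max_i|p_i|(u_i-l_i)$.

*Remark 3.2.* The same argument characterizes convexification by smooth transformations. For $K\geq 0$ and a modulus of continuity $\omega$, let $\|F\|_{K,\omega}$ be the maximum of $\int qF$ over the functions $q$ with $|q|\le K$ and modulus $\omega$. These functions form a compact convex set by the Arzelà–Ascoli theorem. Using it for each $q_i=v_i'$, we find that a smooth convexifying transformation exists if and only if there are $K,\omega$ with $E(W)+\sum_i\|F_i\|_{K,\omega}\ge0$ for all $W$.

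For strong convexity the constant $K$ disappears, provided that measures replace test fields. A *test measure* is a tuple $W=(W_0,\dots,W_m)$ of finite Borel measures on $X$ with positive semidefinite matrix values. Put $E(W)=\sum_k\int\langle\nabla^2g_k,dW_k\rangle$. We call $W$ *balanced* if

$$\sum_k\int q(x_i)\,\partial_ig_k\,d(W_k)_{ii}=0\quad\text{for all }i\text{ and all }q\in C(X_i),$$

and *tangential* if $\int\langle\nabla g_k\nabla g_k^T,dW_k\rangle=0$ for every $k$. Obtaining such obstructions from the Hahn–Banach theorem is a classical method; compare Sullivan [12].

THEOREM 3.2. (i) *Problem (1) is hidden strongly convex if and only if $E(W)>0$ for every nonzero balanced test measure.*

(ii) *There exist a smooth $t$ and $C^2$ functions $T_k$ with $T_k'>0$ such that all $T_k\circ g_k\circ t$ have positive definite Hessians on $Y$ if and only if $E(W)>0$ for every nonzero balanced tangential test measure.*

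*Proof.* We prove (ii). The Hessian of $T_k\circ g_k\circ t$ is

$$T_k'(g_k)\,A\Big[M_{g_k}(x;q)+\frac{T_k''(g_k)}{T_k'(g_k)}\nabla g_k\nabla g_k^T\Big]A.$$

If the brackets are positive definite, integrating them against a nonzero balanced tangential $W$ gives $E(W)>0$.

Suppose instead that no such $t$ and $T_k$ exist. Consider $T_k'(s)=e^{\rho_ks}$ with $\rho_k\in\mathbb R$. As $\rho$ and the continuous functions $q_i$ vary, the tuples

$$\big(M_{g_k}(\cdot\,;q)+\rho_k\nabla g_k\nabla g_k^T\big)_{k=0}^m$$

form an affine subspace of the space of tuples of continuous symmetric matrix functions on $X$. This subspace misses the open convex cone of everywhere positive definite tuples.

The Hahn–Banach and Riesz theorems give a nonzero test measure $W$ that is nonpositive on the affine subspace. It must annihilate the directions of that subspace, so it is balanced and tangential. Taking $q=0$ and $\rho=0$ gives $E(W)\le0$.

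For (i), repeat the argument with $T_k(s)=s$ and $\rho=0$. □

The next test compares only two points at a time.

COROLLARY 3.1. *Let $\lambda_i^k$ be continuous functions with $\nabla^2g_k\succeq\operatorname{diag}(\lambda_1^k,\dots,\lambda_n^k)$ on $X$. Suppose that, for all $i,j,k$ and all $x,x'\in X$ with $x_i=x_i'$,*

$$\begin{aligned}\partial_ig_k(x)=0\ &\Longrightarrow\ \lambda_i^k(x)>0,\\ \partial_ig_j(x)>0>\partial_ig_k(x')\ &\Longrightarrow\ \frac{\lambda_i^j(x)}{\partial_ig_j(x)}>\frac{\lambda_i^k(x')}{\partial_ig_k(x')}.\end{aligned}\tag{8}$$

*Then (1) is hidden strongly convex. If every $g_k$ is a sum of univariate functions and $\lambda_i^k=\partial_{ii}g_k$, then (8) is also necessary.*

*Proof.* Fix $i$ and $s\in X_i$. Let $\Gamma$ be the compact set of all pairs $(\partial_ig_k(x),\lambda_i^k(x))$ with $x_i=s$ and $0\le k\le m$. By (8), no segment with endpoints in $\Gamma$ meets the ray $\{0\}\times(-\infty,0]$. Hence no triangle with vertices in $\Gamma$ meets it, and neither does $\operatorname{conv}\Gamma$.

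Strict separation gives $q\in\mathbb R$ and $a\ge0$ with $qp+a\lambda>0$ for all $(p,\lambda)\in\Gamma$. After increasing $a$ slightly and rescaling, we have $a=1$. The same $q$ works for nearby $s$. A partition of unity therefore gives a continuous $q_i$ with $\lambda_i^k+q_i(x_i)\partial_ig_k>0$ on $X$ for all $k$. Thus $M_{g_k}(x;q)\succ0$.

For necessity, eliminate $q_i(x_i)$ from the inequalities $\partial_{ii}g_k+q_i(x_i)\partial_ig_k>0$. □

EXAMPLE 3.1. Let $X=[-3,3]^n$, $g_0=-\sum_i\cos x_i$ and $g_1=\sum_i(x_i-c)^2$, where $c\ge0$. Condition (2) fails for every $c$, because $\lambda_0<0$ and $\zeta_i^0<0<\eta_i^0$.

The first line of (8) holds. The second asks that $(c-s)\cos s+\sin s>0$ for $s\in(0,c)\cap(0,3]$. This expression decreases in $s$ on that set. So the problem is hidden strongly convex exactly when $c<3-\tan3$.

## 4. Hidden Convexity of Quadratic Problems

From now on, all $g_k$ are polynomials of degree at most two.

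**(a) Diagonal Hessians.** Let $g_k=\sum_i(a_i^{(k)}x_i^2+b_i^{(k)}x_i)+c^{(k)}$, and define the intervals

$$\Theta_i=\big\{\theta>0:\ 2a_i^{(k)}u_i+b_i^{(k)}\ge\theta\,(2a_i^{(k)}l_i+b_i^{(k)}),\ \ k=0,\dots,m\big\}.$$

THEOREM 4.1. *This problem is hidden convex if and only if every $\Theta_i$ is nonempty. In that case*

$$\kappa^*=\max_i\ \min_{\theta\in\Theta_i}\max\{\theta,1/\theta\},$$

*and $\kappa^*$ is attained with each $t_i^{-1}$ a polynomial of degree at most two.*

*Proof.* Fix $i$ and write $f_k(s)=2a_i^{(k)}s+b_i^{(k)}$. Convexity in $y_i$ means that every $f_ke^{v_i}$ is nondecreasing outside a null set.

If this holds, choose $s\to l_i$ and $s'\to u_i$ outside that set so that $e^{v_i(s)-v_i(s')}$ converges to some $\theta\in[1/\kappa(t),\kappa(t)]$. Then $f_k(u_i)\ge\theta f_k(l_i)$ for all $k$, so $\theta\in\Theta_i$.

Conversely, given $\theta\in\Theta_i$, let $e^{-v_i}$ be affine with values $1$ at $l_i$ and $\theta$ at $u_i$. Then $f_ke^{v_i}$ is a ratio of affine functions, hence monotone. Its endpoint values show that it is nondecreasing. The distortion of $t_i$ is $\max\{\theta,1/\theta\}$. □

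So for diagonal problems, shifted versions of the square-root substitution of [2], together with the identity, do as well as all regular transformations.

**(b) General Hessians.** We encode a counter machine in three steps. Halting is first expressed by finitely many rules. Each rule is then enforced by quadratic constraints. Finally, the objective asks whether a given input halts.

A *rule* for sets $S_j$, indexed by finitely many labels, is an implication

$$\big(\alpha_jN\in S_j\ \text{ for all }j\in J\big)\ \Longrightarrow\ N\in S_h,\tag{9}$$

imposed for all real $N>0$. Here $J\ne\emptyset$, $h\notin J$ and $\alpha_j\in\{\frac13,\frac12,1,2,3\}$.

LEMMA 4.1. *There is a finite system of rules whose least solution with $1\in S_0$ consists of sets of positive integers, with $S_1$ undecidable. The label $1$ occurs in no premise.*

*Proof.* There is a two-counter machine for which it is undecidable whether it halts from given counter values [10, Chapter 14]. Code the values $(a,b)$ by $2^a3^b$, and name the counters $p=2,3$. Let $U$ be the set of all codes, and $Z_p$ the set of codes in which counter $p$ is zero. These three sets are generated from $S_0=\{1\}$ by copying and by implications such as $N/2\in U\Rightarrow N\in U$.

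Give each instruction a new label $j$ and the following implications.

- Halt: $N\in U\Rightarrow N\in S_j$.
- Increase counter $p$ and go to $j'$: $(N\in U,\ pN\in S_{j'})\Rightarrow N\in S_j$.
- Decrease counter $p$ and go to $j'$, or go to $j''$ if it is zero: both $N/p\in S_{j'}\Rightarrow N\in S_j$ and $(N\in Z_p,\ N\in S_{j''})\Rightarrow N\in S_j$.

The use of a second premise for the zero test follows [9]. By induction on derivations and on computations, $S_j$ is the set of codes from which the machine halts when started at $j$. Let $S_1$ be a copy of the set of the initial instruction. Whenever a label occurs on both sides of an implication, replace it in the premise by a fresh copy. □

Fix this system and its least solution. Put

$$\rho_j(\nu)=\min\{1,\operatorname{dist}(\nu,S_j)\},\qquad f_j(s)=s^2\rho_j\big(\tfrac1{4s}\big),\qquad r_j=f_j^2,$$

with $f_j(0)=0$. Then $|f_j'(s)|\le2s+\frac14$ almost everywhere. On $[0,\frac14]$ we therefore have $0\le r_j\le\frac1{256}$ and $\operatorname{Lip}(r_j)\le\frac14$.

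There is a constant $C>0$ such that, for every rule (9) and all $x_h,x_j\in[0,\frac14]$,

$$r_h(x_h)\le C\sum_{j\in J}\big(r_j(x_j)+\delta_j^2\big),\qquad\delta_j=x_h-\alpha_jx_j.\tag{10}$$

To prove this, we first show that $\rho_h(\nu)\le36\sum_j\rho_j(\alpha_j\nu)$. This is clear unless every $\rho_j(\alpha_j\nu)$ is less than $\frac1{36}$. In that case choose $N_j\in S_j$ nearest to $\alpha_j\nu$, so that

$$|\nu-N_j/\alpha_j|\le3\rho_j(\alpha_j\nu)<\tfrac1{12}.$$

The numbers $N_j/\alpha_j$ lie in $\frac16\mathbb Z$, so they coincide. Their common value is in $S_h$ by (9), which proves the claim. It follows that

$$f_h(x_h)\le324\sum_jf_j(x_h/\alpha_j)\le324\sum_j\big(f_j(x_j)+6|\delta_j|\big),$$

and squaring gives (10).

We say that functions $q_i$, not necessarily continuous, *satisfy* a function $g$ if $M_g(x;q)\succeq0$ at every point of the box. The next lemma bounds one such function at an endpoint, while allowing it to grow steeply.

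LEMMA 4.2. *Let $\theta\in\{0,1\}$, $R>0$ and $0<\eta\le1/(2R)$. For $z,w\in[0,\eta]$ consider the two functions*

$$(w-1)^2,\qquad\tfrac12\big(z-\tfrac12\big)^2+\gamma w(1+2Rz),\qquad\text{where }\gamma=\frac{1-\theta/2}{4R^2}.\tag{11}$$

*If $q_z,q_w$ satisfy both, then $q_z(0)\le\theta$. The choice $q_z(z)=\theta+Rz$, $q_w\equiv1$ satisfies both.*

*Proof.* The first function forces $q_w(0)\le1$ and allows $q_w\equiv1$. The matrix of the second is

$$\begin{pmatrix}1+q_z(z)(z-\frac12+2R\gamma w)&2R\gamma\\2R\gamma&q_w(w)\gamma(1+2Rz)\end{pmatrix},$$

and $(2R\gamma)^2=\gamma(1-\theta/2)$. Positive semidefiniteness at the origin thus gives $1-q_z(0)/2\ge1-\theta/2$.

For the stated choice, the first diagonal entry is at least $1-(\theta+Rz)/2>0$. The determinant is nonnegative because

$$\Big(1-\frac{\theta+Rz}2\Big)(1+2Rz)=1-\frac\theta2+Rz\Big(\frac32-\theta-Rz\Big)\ge1-\frac\theta2.\qquad\square$$

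Define the reference function

$$\bar q(s)=\frac{s}{2(1-s^2)},\qquad0\le s\le\tfrac14.$$

The constraints will force $q_j\le\bar q$ at the point $1/(4N)$ whenever $N\in S_j$.

LEMMA 4.3. *For each rule (9) there are finitely many rational quadratic functions with the two properties below. Their variables are $x_i\in[0,\frac14]$, $i\in J\cup\{h\}$, and auxiliary variables in a rational interval $[0,\eta]\subseteq[0,\frac14]$.*

(i) *Suppose that $q$ satisfies these functions. If $x_h=\alpha_jx_j$ and $q_j(x_j)\le\bar q(x_j)$ for all $j\in J$, then $q_h(x_h)\le\bar q(x_h)$. This remains true if $x_h$ is restricted to a subinterval.*

(ii) *For all sufficiently small $\varepsilon>0$, the functions are satisfied by $q_i=\bar q+\varepsilon r_i$, $i\in J\cup\{h\}$, together with continuous functions with values in $[0,\frac32]$ for the auxiliary variables.*

*Proof. Construction.* Put $\psi_j=(1+\alpha_j^2)(x_j^2+x_h^2)-4\alpha_jx_jx_h$ and

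$$\psi=\sum_{j\in J}\psi_j+\frac{A_1}2\big(x_h-\tfrac12\big)^2+\frac{A_2}2\sum_{j\in J}\big(x_j+\tfrac12\big)^2.$$

Let $\sigma_j=(1-x_h^2)/(1-x_j^2)\in[\frac{15}{16},\frac{16}{15}]$. Define a positive semidefinite matrix $L(x)$ by

$$d^TLd=\sum_{j\in J}\Big[\sigma_j\tau_j^2+\delta_j^2\Big(\frac{d_j^2}{1-x_j^2}+\frac{d_h^2}{1-x_h^2}\Big)\Big],\qquad\tau_j=d_j+\frac{\alpha_j}{\sigma_j}d_h.$$

Expanding shows that the $j$th summand has, in the coordinates $(j,h)$, the matrix

$$\begin{pmatrix}1+\bar q(x_j)\,\partial_j\psi_j&\alpha_j\\\alpha_j&\alpha_j^2+\bar q(x_h)\,\partial_h\psi_j\end{pmatrix}.$$

Subtracting it from $M_{\psi_j}(x;\bar q)$ leaves $5\alpha_j(e_j-e_h)(e_j-e_h)^T$ plus a constant diagonal matrix, where the $e_i$ are the coordinate vectors. For the other terms of $\psi$ we use

$$1+\bar q(s)\big(s\pm\tfrac12\big)=\frac12+\frac{2\pm1}{8(1-s)}+\frac{2\mp1}{8(1+s)}.$$

When the integers $A_1,A_2$ are large, the terms $A_1/2$ and $A_2/2$ make the total constant diagonal positive. Hence

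$$M_\psi(x;\bar q)=L(x)+\sum_\nu\frac{c_\nu\,a_\nu a_\nu^T}{\ell_\nu(x)},\qquad\ell_\nu(x)=1+\theta_\nu a_\nu^Tx.\tag{12}$$

The sum is finite, the $c_\nu$ are positive rationals, and each pair $(a_\nu,\theta_\nu)$ has one of the forms $(e_j-e_h,0)$, $(e_i,0)$, $(\pm e_i,1)$. In particular $1+a_\nu^Tx\ge\frac34$.

Take $A_1$ so large that also $\partial_h\psi<0$ on the box. The number $\Lambda=\max|\partial_h\psi|$ does not depend on $A_2$. Take $A_2$ so large that also $\partial_j\psi\ge32C\Lambda$ for all $j\in J$.

For each $\nu$ introduce variables $z_\nu,w_\nu\in[0,\eta]$ and the two functions (11) with $\theta=\theta_\nu$. The rationals $R$ and $\eta$ are chosen below. The last function of the family is

$$g(x,z)=\psi(x)+\sum_\nu c_\nu\Big[\frac{1-\theta_\nu}2z_\nu^2+z_\nu(1+a_\nu^Tx)\Big].$$

Suppose that $q_{z_\nu}(0)=\theta_\nu$ for all $\nu$. By (12), the quadratic form of $M_g((x,0);q)$ at a vector $(d,\xi)$ is

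$$d^TLd+\sum_{i\in J\cup\{h\}}\big(q_i(x_i)-\bar q(x_i)\big)\,\partial_i\psi\;d_i^2+\sum_\nu c_\nu\ell_\nu\Big(\xi_\nu+\frac{a_\nu^Td}{\ell_\nu}\Big)^2.\tag{13}$$

*Property* (i). Lemma 4.2 gives $q_{z_\nu}(0)\le\theta_\nu$. Since $\partial g/\partial z_\nu>0$, raising these values to $\theta_\nu$ preserves $M_g((x,0);q)\succeq0$. So (13) is nonnegative.

At the given point all $\delta_j$ vanish. Choose $d_h=1$, $d_j=-\alpha_j/\sigma_j$ and $\xi_\nu=-a_\nu^Td/\ell_\nu$. Only the middle sum in (13) remains, and its terms with $i\in J$ are nonpositive. As $\partial_h\psi<0$, we obtain $q_h(x_h)\le\bar q(x_h)$.

*Property* (ii). Take $q_i=\bar q+\varepsilon r_i$, $q_{z_\nu}(z)=\theta_\nu+Rz$ and $q_{w_\nu}\equiv1$. Write $M^\varepsilon(x)=M_g((x,0);q)$, which does not depend on $R$ or $\eta$.

Since $\alpha_j/\sigma_j\ge\frac14$, we have $d_j^2\ge d_h^2/32-\tau_j^2$. The first two terms of (13) are therefore at least

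$$\sum_j\Big[\tfrac12\tau_j^2+\delta_j^2d_h^2+\varepsilon C\Lambda\,r_j(x_j)\,(d_h^2-32\tau_j^2)\Big]-\varepsilon\Lambda\,r_h(x_h)\,d_h^2.$$

By (10), this is at least

$$\sum_j\Big[\big(\tfrac12-32\varepsilon C\Lambda\big)\tau_j^2+(1-\varepsilon C\Lambda)\,\delta_j^2d_h^2\Big].$$

Thus $M^\varepsilon(x)\succeq0$ when $0\le64\varepsilon C\Lambda\le1$.

It remains to treat $z\ne0$. By (13), a nonzero null vector of $M^0(x)$ has all $\tau_j=0$ and all $\xi_\nu=-a_\nu^Td/\ell_\nu$. Hence $d_h\ne0$, and every $d_j$ has the opposite sign. It follows that $a_\nu^Td\ne0$, and so $\xi_\nu\ne0$, for every $\nu$.

Let $D_\nu$ be the diagonal matrix whose only nonzero entry is a $1$ in position $z_\nu$. We have shown that $M^0(x)+D_\nu\succ0$. By compactness there is $\mu>0$ such that $M^\varepsilon(x)+D_\nu\succeq\mu I$ for all $x$, all $\nu$ and all small $\varepsilon$. Choose positive rationals $R$ and $\eta$ with

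$$R\ge2/\mu,\qquad\eta\le\min\{\tfrac14,\tfrac1{2R}\},\qquad R\eta\sum_\nu c_\nu\le2.$$

Passing from $(x,0)$ to $(x,z)$ changes only diagonal entries of $M_g$. The entry of $z_\nu$ increases by at least $c_\nu Rz_\nu/2$. Since $|q_i|\le1$, the entry of $x_i$ decreases by at most $\sum_\nu c_\nu z_\nu$. Therefore

$$M_g((x,z);q)\succeq M^\varepsilon+\sum_\nu c_\nu z_\nu\Big(\frac R2D_\nu-I\Big)\succeq\sum_\nu c_\nu z_\nu\Big(\frac R2(M^\varepsilon+D_\nu)-I\Big)\succeq0.$$

The functions (11) are satisfied by Lemma 4.2, and $0\le\theta_\nu+Rz\le\frac32$. □

THEOREM 4.2. *There are integers $n,m$, an undecidable set $S$ of positive integers, and a computable sequence $(P_N)_{N\ge2}$ of problems (1) with the following properties. Each $P_N$ has $n$ variables, $m$ constraints, a rational box and rational data of degree at most two.*

(i) *If $N\notin S$, a smooth transformation of distortion less than $2$ convexifies $P_N$.*

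(ii) *If $N\in S$, no separable transformation, regular or not, convexifies $P_N$.*

*Hence convexifiability of quadratic problems is undecidable for every class of separable transformations that contains the smooth ones.*

*Proof.* Let $S=S_1$. Fix a rational $\varepsilon\in(0,1]$ for which Lemma 4.3(ii) holds for every rule. Put

$$s_N=\frac1{4N},\qquad\beta_N=s_N+\frac1{\bar q(s_N)+\varepsilon s_N^4}.$$

The variables of $P_N$ are $x_1\in[s_N,\frac14]$, one variable $x_j\in[0,\frac14]$ for each other label, and separate auxiliary variables for each rule. The objective is $-(x_1-\beta_N)^2$. The constraint functions, which do not depend on $N$, are:

- the functions of Lemma 4.3, for every rule;
- the function $(x_0-\frac{31}4)^2$;
- the functions $s$ and $(s-\frac12)^2$, for every variable $s$.

The right-hand sides play no role, and we fix them large enough to make every $P_N$ feasible. The function $(x_0-\frac{31}4)^2$ and the objective are satisfied exactly when, on the respective intervals,

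$$q_0(s)\big(\tfrac{31}4-s\big)\le1,\qquad q_1(s)(\beta_N-s)\ge1.\tag{14}$$

(i) Let $N\notin S$, and take the continuous functions of Lemma 4.3(ii). Their values lie in $[0,\frac32]$, so they satisfy $s$ and $(s-\frac12)^2$.

For each label $j$, the Lipschitz function $q_j$ has $0\le q_j\le\frac14$ and $q_j'\ge\frac14$ almost everywhere. Hence $q_j(s)(\beta-s)$ is nondecreasing whenever $\beta\ge2$. This applies to both products in (14), since $\beta_N\ge4$.

We have $r_0(\frac14)=0$ and $\bar q(\frac14)=\frac2{15}$, so the first product equals $1$ at its right endpoint. Since $S$ consists of integers and $N\notin S$, we have $r_1(s_N)=s_N^4$, so the second product equals $1$ at its left endpoint. Thus (14) holds. By (3) and (4), these functions define a smooth convexifying transformation of distortion at most $e^{3/8}<2$.

(ii) Suppose that a separable transformation $t$ convexifies $P_N$. Every component $t_i$ is then convex, and so is $(\frac12-t_i)^2$. On $\operatorname{int}Y_i$, the right derivative $t_i'$ is therefore positive and nondecreasing, and $(\frac12-t_i)t_i'$ is nonincreasing.

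Thus $v_i=\ln(t_i'\circ t_i^{-1})$ is nondecreasing, while $v_i(s)+\ln(\frac12-s)$ is nonincreasing. So $v_i$ is $4$-Lipschitz and $t$ is regular. Theorem 2.1 gives $M_g(x;v')\succeq0$ almost everywhere, for every function $g$ of the problem.

For each $i$ and $s\in X_i$, choose subintervals of $X_i$ shrinking to $s$ along which the averages of $v_i'$ converge, and call the limit $q_i(s)$. Averaging the matrix inequalities over products of these intervals shows that $q$ satisfies every function of $P_N$.

By (14), $q_0(\frac14)\le\bar q(\frac14)$. Induction on derivations, using Lemma 4.3(i), gives

$$q_j\big(\tfrac1{4N'}\big)\le\bar q\big(\tfrac1{4N'}\big)\qquad\text{for all }j\ne1\text{ and }N'\in S_j.$$

If $N\in S_1$, one more application gives $q_1(s_N)\le\bar q(s_N)$. But (14) requires $q_1(s_N)\ge\bar q(s_N)+\varepsilon s_N^4$. Hence $N\notin S$. □

*Remark 4.1.* Theorem 4.2 covers the one-to-one $C^2$ transformations in the definition of [8]. The convention $l_i>0$ used there is met by translating the box.

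*Remark 4.2.* For these $n$ and $m$, hidden convexity is not described by any finite Boolean combination of polynomial inequalities in the coefficients and bounds, even with arbitrary real constants. Indeed, the data of $P_N$ are rational functions of $s_N$. Such a description would have a constant truth value for large $N$, and $S$ would be finite or cofinite.

## 5. Epilogue

For $C^2$ problems on a box, Theorem 3.1 determines whether a separable bi-Lipschitz convexification exists and how well conditioned it can be. Diagonal quadratic problems admit an exact finite test. For general quadratic problems, every sufficient condition that an algorithm can decide, including (2), must miss some hidden convex instances.

Theorem 3.1 does not cover nonseparable transformations, or transformations of infinite distortion such as $x=\sqrt y$ on an interval containing $0$. Range transformations are treated only in the strongly convex case. We have not tried to minimize $n$ and $m$ in Theorem 4.2, and we leave open whether hidden strong convexity of quadratic problems is decidable.
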